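# The Limits of Estimation via a Pilot Nonparametric Estimate when the Model Has a Moving Zero: an Application to the Double Gamma

Claude

*Autonomous unpublished manuscript*

**Abstract**

D'Amico (2003) fits misspecified parametric densities by Kullback-Leibler projection of a kernel estimate, and favors the double Gamma for stock returns. The fitted density vanishes at its threshold. This paper determines how well the projection can be estimated when the position of such a zero is a parameter. The data are i.i.d. from a positive density of Hölder smoothness $s>1$ on a compact interval, whose projection is unique, interior and nondegenerate.

The local minimax rate is $n^{-s/(2s+1)}$, which is $n^{-3/7}$ under D'Amico's smoothness assumption. A kernel pilot of sufficiently high order attains this rate. Around a slightly smoother density, kernel pilots also come arbitrarily close to the exact minimax constant for one-sided errors in the position of the zero. Quasi maximum likelihood converges only at rate $n^{-1/3}$, to a Chernoff law. Finally, if the best double Gamma has shape $\zeta\in(1,2)$, it is harder to estimate than the true density: the local minimax squared Hellinger error is of order $n^{-\zeta s/(2s+1)}$, while the true density can be estimated with error $n^{-2s/(2s+1)}$.

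## 1 Introduction

> "Since all models are wrong the scientist must be alert to what is importantly wrong." (Box, 1976)

A misspecified parametric model is usually defended as a trade. One accepts an approximation error, and in return the best approximation can be estimated at the parametric rate. D'Amico (2003) builds a method on this trade. Each candidate model is fitted by minimizing the Kullback-Leibler information (KI) from a pilot kernel estimate, and the fitted models are then combined. That paper states root-n consistency under regularity conditions and reports simulations in which the pilot beats quasi maximum likelihood (QMLE). It also finds the double Gamma to be the best single model for its full sample of daily returns.

The fitted double Gamma has shape 1.11, so it vanishes at its threshold, while the true density is assumed to be bounded away from zero. If the threshold is chosen by the same criterion as the other parameters, the regularity conditions fail. I ask whether some estimator can preserve the root-n rate in this situation, and how much a pilot can gain over QMLE.

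I consider models with one moving zero, and positive true densities of smoothness $s>1$ with a unique, interior, nondegenerate projection. D'Amico's Assumption A1 is the case $s=3$, where the results are as follows.

1. No estimator of the projection parameter converges faster than $n^{-3/7}$ locally uniformly (Theorem 1).
2. A pilot with a fourth-order kernel attains this rate. Around a slightly smoother density, no estimator improves on kernel pilots even in the constant for one-sided errors (Theorem 2).
3. QMLE converges at rate $n^{-1/3}$ (Theorem 3). The pilot therefore divides the excess KI by a factor of order at least $n^{4/21}$, and no larger order can be guaranteed.
4. The best double Gamma density is harder to estimate than the true density when its shape lies in $(1,2)$. Its combination with a Normal, under weights that keep the double Gamma's share away from zero, is harder too when the shape lies in $(1,3/2)$ (Theorem 4).

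The first three results also apply to analytic models with finite Fisher information, under arbitrarily small misspecification.

Three lines of work are related. The first concerns nonregular likelihoods. Ibragimov and Has'minskii (1981) treat correctly specified singular densities, and White (1982) treats regular misspecified ones. Cube-root limits go back to Chernoff (1964) and Kim and Pollard (1990). They arise for misspecified jumps in Banerjee and McKeague (2007) and Song, Banerjee and Kosorok (2016). Closest to Theorem 3 are Chernoyarov, Kutoyants and Trifonov (2015) and Chernoyarov, Dachian and Kutoyants (2015, 2022), who derive the law of the pseudo-MLE in misspecified jump and cusp models. Those singularities are bounded. At a moving zero the local envelope of the log-likelihood is infinite on an interval, so the Kim-Pollard theorem does not apply. Tsuchida et al. (2025) study misspecified squared families under a moment condition on the ratio of the true density to its projection. At a double zero that ratio is not integrable.

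The second line concerns optimal smoothing. Horowitz (1992, 1993) showed that smoothing the maximum score criterion replaces the cube root by an optimal nonparametric rate, and the rates below follow the same pattern. For the constant I use the modulus of continuity and the duality ideas of Donoho and Liu (1991) and Donoho (1994); see Armstrong and Kolesár (2018) for one-sided errors. Here the target is nonlinear, and its derivative contains a Hilbert transform of the density.

The third line concerns the cost of estimating a projection. Barber and Samworth (2021) show that the log-concave projection is harder to estimate under misspecification than under correct specification. Theorem 4 instead compares a four-parameter projection with the infinite-dimensional truth. To my knowledge, none of the four results was previously available for models with a moving zero.

Section 2 describes the model and the estimators, and Section 3 gives the asymptotic results. Section 4 applies them to the double Gamma, and Section 5 concludes. All proofs are in the Appendix.

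## 2 Description of the model and of the estimation methods

Let $X_1,\dots,X_n$ be i.i.d. with density $g$ on a compact interval $S$, and let $P_n$ be their empirical measure. The parameter is $\theta\in\Theta\subset\mathbb R^k$, with first coordinate $\gamma$. On $S$, the log-density $\log f_\theta$ equals

$$\ell_\theta(x)=a(\theta)\log|x-\gamma|+b(\theta)1\{x<\gamma\}+c(\theta)|x-\gamma|+\mu(\theta,x).\tag{1}$$

When $a(\theta)>0$, the density has a zero at $\gamma$. Put $Q(\theta,u)=\int\ell_\theta u$. The projection parameter $\theta^*(g)$ maximizes $Q(\cdot,g)$, and the excess KI is

$$\mathcal E(\theta,g)=KI(g,f_\theta)-KI(g,f_{\theta^*(g)})=Q(\theta^*(g),g)-Q(\theta,g).$$

For $s>0$ and $q=\lceil s\rceil-1$, define

$$[u]_s=\sup_{x\ne y}\frac{|u^{(q)}(x)-u^{(q)}(y)|}{|x-y|^{s-q}},\qquad \|u\|_{(s)}=\|u\|_\infty+[u]_s .$$

Call $u$ *$s$-smooth* if this norm is finite. Fix $s>1$ and set

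$$h=n^{-1/(2s+1)},\qquad r_n=h^s,\qquad N=\lfloor s\rfloor .$$

A QMLE is any estimator $\hat\theta^Q$ with $P_n\ell_{\hat\theta^Q}\ge\sup_\theta P_n\ell_\theta-o_p(n^{-2/3})$.

Let $\mathcal K$ be the set of $K\in C_c^\infty(\mathbb R)$ with integral one and vanishing moments of orders $1,\dots,N$. With $K_h=h^{-1}K(\cdot/h)$, the pilot estimator is

$$\hat\theta^P\in\arg\max_{\theta\in\Theta}\int_{\mathbb R}\ell_\theta(x)\hat f_n(x)\,dx,\qquad \hat f_n(x)=\frac1n\sum_iK_h(x-X_i).\tag{2}$$

This is the integral form of D'Amico's criterion, with higher-order kernels allowed. That paper also writes the criterion as $\sum_i\hat f_n(X_i)\ell_\theta(X_i)$. After division by $n$, the sum estimates $\int g^2\ell_\theta$, which defines a different target, so I use only the integral form.

## 3 Asymptotic results

The following assumptions are used throughout.

**B1:** $\Theta$ is compact and convex, and $\gamma$ lies in the interior of $S$ for all $\theta\in\Theta$. The functions $a,b,c$ are $C^\infty$ near $\Theta$, and $\mu$ is $C^\infty$ near $\Theta\times S$.

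**B2:** The reference density $g_0$ is positive and $s$-smooth on $S$, with $s>1$.

**B3:** $Q(\cdot,g_0)$ has a unique maximizer $\theta_0$, interior to $\Theta$, and $A=-\nabla^2Q(\theta_0,g_0)$ is positive definite. The pair $(a_0,b_0)=(a(\theta_0),b(\theta_0))$ is not $(0,0)$.

B1 defines $\ell_\theta$ near $S$, so (2) makes sense for large $n$. Lemma 1 shows that the Hessian in B3 exists. The neighborhoods of $g_0$ are

$$\mathcal G(L,\epsilon)=\{\text{densities }g\text{ on }S:\ [g-g_0]_s\le L,\ \|g-g_0\|_\infty\le\epsilon\}.$$

For each $L$ and all small $\epsilon$, the projection is unique on this class and, uniformly,

$$\mathcal E(\theta,g)\asymp|\theta-\theta^*(g)|^2\tag{3}$$

(Section 6.1). Rates for the parameter therefore give rates for the excess KI.

Let $Hu(x)=\pi^{-1}\,\mathrm{p.v.}\!\int u(y)(x-y)^{-1}dy$ be the Hilbert transform, and let $e_1$ be the first unit vector. Define

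$$T=b_0I+\pi a_0H,\qquad \tau^2=b_0^2+\pi^2a_0^2,\qquad \sigma^2=\tau^2g_0(\gamma_0),\qquad \nu=e_1'A^{-1}e_1 .$$

The Fourier multiplier of $T$ is $b_0-i\pi a_0\,\mathrm{sgn}\,\omega$, so $T/\tau$ is unitary on $L^2(\mathbb R)$. Finally, put

$$\Omega(L,\delta)=\sup\{Tv(0):\ v\in L^2(\mathbb R),\ [v]_s\le L,\ \|v\|_2\le\delta\}.\tag{4}$$

This number is finite and positive. By dilation, the constant that governs the problem is

$$t(z)=\nu\,\Omega\big(L,z\sqrt{g_0(\gamma_0)}\big)=\nu\,\Omega(1,1)\,L^{1/(2s+1)}\{z^2g_0(\gamma_0)\}^{s/(2s+1)} .$$

### 3.1 A lower bound for all estimators

Write $\mathcal G_n=\mathcal G(L,Mr_n)$, and measure an estimator $\tilde\gamma$ by its worst one-sided error probability,

$$\mathcal R_n(\tilde\gamma,t)=\sup_{g\in\mathcal G_n}\max_{\pm}P_g\{\pm(\tilde\gamma-\gamma^*(g))>t\,r_n\}.$$

**THEOREM 1 (Lower bound):** *Assume B1-B3 and fix $L,z>0$. For all sufficiently large $M$ and all $0<t<t(z)$,*

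$$\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \mathcal R_n(\tilde\gamma,t)\ge\Phi(-z),$$

*where the infimum is over all estimators and $\Phi$ is the standard Normal c.d.f.*

Proof: Section 6.2.

The reason is that the derivative of $Q(\theta,g)$ in $\gamma$ contains $Tg(\gamma)$. This functional is unbounded on $L^2$, like the value of a density at a point. Since $\mathcal G_n\subset\mathcal G(L,\epsilon)$ for large $n$, uniform root-n consistency is impossible on every such neighborhood.

### 3.2 Optimality of the pilot estimator

**THEOREM 2 (Attainment):** *Assume B1-B3 and fix $L>0$.*

*(i) There is $\epsilon>0$ such that, for every $K\in\mathcal K$, uniformly over $g\in\mathcal G(L,\epsilon)$,*

$$\hat\theta^P-\theta^*(g)=O_p(r_n),\qquad \mathcal E(\hat\theta^P,g)=O_p(r_n^2).$$

*(ii) Suppose also that $g_0$ is $s_+$-smooth for some $s_+>s$. For all $z,M>0$ and $t>t(z)$, there is $K\in\mathcal K$ such that*

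$$\limsup_{n\to\infty}\mathcal R_n(\hat\gamma^P,t)\le\Phi(-z).$$

Proof: Section 6.3.

The function $t(z)$ is continuous and strictly increasing. Under the condition in (ii), and for large $M$, the two theorems therefore give the exact limit

$$\lim_{n\to\infty}\inf_{\tilde\gamma}\mathcal R_n(\tilde\gamma,t(z))=\Phi(-z).$$

In part (i) the estimator needs to know only $s$. The kernel in part (ii) also depends on $L,M,z,t$ and on the constants at $g_0$.

### 3.3 Asymptotic distribution of QMLE

Let $W$ be a two-sided standard Brownian motion, and let $\mathbb Z=\arg\max_y\{W(y)-y^2\}$, which has Chernoff's distribution.

**THEOREM 3 (Cube-root limit):** *Assume B1-B3 and $a\ge0$ on $\Theta$. If the data have density $g_0$, then*

$$n^{1/3}(\hat\theta^Q-\theta_0)\to^d(2\nu\sigma)^{2/3}\,\mathbb Z\,\frac{A^{-1}e_1}{\nu},\qquad n^{2/3}\mathcal E(\hat\theta^Q,g_0)\to^d(2\nu)^{1/3}\sigma^{4/3}\,\mathbb Z^2 .$$

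Proof: Section 6.4.

When $a>0$, the log-likelihood equals $-\infty$ whenever $\gamma$ meets an observation. Between these spikes it behaves locally like a Brownian motion with parabolic drift, because the Hilbert transform preserves white noise.

Since $\mathbb Z\neq0$ almost surely, Theorems 2 and 3 give

$$\frac{\mathcal E(\hat\theta^P,g_0)}{\mathcal E(\hat\theta^Q,g_0)}=O_p\big(n^{-2(s-1)/(6s+3)}\big),$$

which is $O_p(n^{-4/21})$ for $s=3$.

**Example 1** *(a regular model).* Take $S=[-\pi,\pi]$, $\Theta=[-1,1]$ and

$$f_\theta(x)=\frac{1-\cos(x-\theta)}{2\pi},\qquad g_0(x)=\frac{1-\varrho\cos x}{2\pi},\quad0<\varrho<1 .$$

The model is analytic, has Fisher information one, and would be correct at $\varrho=1$. It satisfies B1 with $a=2$ and $b=c=0$. The series $\log(1-\cos y)=-\log2-2\sum_{j\ge1}j^{-1}\cos jy$ gives $Q(\theta,g_0)=\text{const}+\varrho\cos\theta$, so B3 holds. Hence, however close $\varrho$ is to one, Theorem 1 applies and

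$$n^{1/3}\hat\theta^Q\to^d\{8\pi(1-\varrho)/\varrho^2\}^{1/3}\,\mathbb Z .$$

## 4 Application to the double Gamma

### 4.1 The model

The double Gamma of Knight, Satchell and Tran (1995), in the form fitted by D'Amico, is

$$f_\theta(x)=\frac{\lambda^\zeta}{\Gamma(\zeta)}|x-\gamma|^{\zeta-1}e^{-\lambda|x-\gamma|}\big(p\,1\{x<\gamma\}+(1-p)1\{x\ge\gamma\}\big).$$

Here $\theta=(\gamma,\zeta,\lambda,p)$, and $\Theta$ is a compact convex subset of $\{\zeta\ge1,\ \lambda>0,\ 0<p<1\}$. The model has the form (1), with

$$\tau^2=\pi^2(\zeta_0-1)^2+\log^2\frac{p_0}{1-p_0}.$$

D'Amico treats $\gamma$ as a benchmark, and the reported values match the sample means. My results concern the full projection, in which $\gamma$ is optimized too. They do not contradict the root-n theorem of that paper, whose domination conditions A4-A5 fail here. They show that those conditions cannot simply be dropped, whatever estimator is used.

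The assumptions hold on a dense set of parameter values, and in particular arbitrarily near the reported estimates.

**PROPOSITION 1:** *Let $\theta_1$ be interior to $\Theta$. There exist an interval $S$ and a positive $C^\infty$ density $g_0$ on $S$ that satisfy B1-B3, with $\theta_0$ as close to $\theta_1$ as desired.*

Proof: Section 6.5.

### 4.2 The fitted density and the model combination

For prediction, the object of interest is the fitted density. Put $d_H^2(f,f')=\int_S(\sqrt f-\sqrt{f'})^2$, and consider also a population combination

$$m_g=w(g)f_{\theta^*(g)}+(1-w(g))\varphi_g .$$

The weight $w(g)\in[w_0,1]$, with $w_0>0$, may depend on $g$ in any way. The densities $\varphi_g$ are uniformly bounded and uniformly Lipschitz on $S$. The Normal projections of the densities near $g_0$ are an example.

**THEOREM 4 (Density estimation):** *Consider the double Gamma under B1-B3, with $1<\zeta_0<2$. Fix $L>0$ and let $M$ be sufficiently large. There is $c_0>0$ such that the following hold.*

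*(i) With the infimum taken over all density estimators,*

$$\liminf_{n\to\infty}\inf_{\tilde f}\sup_{g\in\mathcal G_n}P_g\{d_H^2(\tilde f,f_{\theta^*(g)})>c_0r_n^{\zeta_0}\}\ge\tfrac14 .$$

*Moreover, $d_H^2(f_{\hat\theta^P},f_{\theta^*(g)})=O_p(r_n^{\zeta_0})$ uniformly over $\mathcal G_n$.*

*(ii) The same lower bound holds with $m_g$ in place of $f_{\theta^*(g)}$ and $r_n^{2\zeta_0-1}$ in place of $r_n^{\zeta_0}$.*

Proof: Section 6.6.

By comparison, the usual piecewise-polynomial projection estimator of $g$ has squared $L^2$ error $O_p(r_n^2)$ on all of $\mathcal G(L,\epsilon)$. For small $\epsilon$ these densities are bounded below, so its positive part has squared Hellinger error of the same order. For $s=3$ and $\zeta_0$ near the reported 1.11, the comparison is as follows.

| Target | Squared Hellinger error |
|---|---|
| True density | $n^{-0.86}$ is attainable |
| Best double Gamma | $n^{-0.48}$ is the local minimax rate |
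| Its combination with the Normal | nothing faster than $n^{-0.52}$ is attainable |

Table I (exponents rounded)

## 5 Conclusions

When a model with a moving zero is fitted to a positive smooth density, the projection parameter has a nonparametric rate. In this setting a pilot beats QMLE by a power of the sample size. Under the conditions of Theorem 2, no estimator improves on it in the local minimax sense.

For the double Gamma with shape between one and two, the usual trade fails. The parametric approximation carries an approximation error, and in Hellinger distance it is also harder to estimate than the density it approximates.

The analysis assumes independent observations, one zero and known smoothness. It does not cover data-driven bandwidths.

## 6 Appendix

Fix $s_-\in(1,\min(s,2))$. Fix also a smooth $\chi$ with $0\le\chi\le1$, supported in the interior of $S$ and equal to one near the range of $\gamma$. Functions on $S$ are extended by zero when convolved or transformed. I repeatedly use the interpolation inequality

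$$\|u\|_{(\alpha)}\le C\|u\|_\infty^{1-\alpha/\beta}\|u\|_{(\beta)}^{\alpha/\beta},\qquad0<\alpha<\beta.\tag{5}$$

### 6.1 Preliminary results

Put $T_\theta=b(\theta)I+\pi a(\theta)H$ and, for $x\in S$,

$$R_\theta(x)=\nabla a\log|x-\gamma|+\nabla b\,1\{x<\gamma\}+\nabla c\,|x-\gamma|-c\,\mathrm{sgn}(x-\gamma)e_1+\nabla_\theta\mu .$$

The map $\theta\mapsto R_\theta$ is continuous into $L^2(S)$.

**LEMMA 1:** *If $u$ is $s_-$-smooth on $S$, then $\|Q(\cdot,u)\|_{C^2(\Theta)}\le C\|u\|_{(s_-)}$ and*

$$\nabla Q(\theta,u)=e_1T_\theta u(\gamma)+\int_SR_\theta u.\tag{6}$$

*Proof.* For $(1-\chi)u$, differentiate under the integral. For $w=\chi u$, the function $\gamma\mapsto\int\log|x-\gamma|\,w(x)dx$ has distributional derivatives $\pi Hw$ and $\pi Hw'$. Since $w'$ is Hölder continuous with compact support, the formula

$$\pi Hw'(\gamma)=\int_0^\infty\frac{w'(\gamma-y)-w'(\gamma+y)}y\,dy$$

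shows that $Hw'$ is continuous and bounded by $C\|u\|_{(s_-)}$. The same is true of $Hw$. The function $\int_{x<\gamma}w$ has derivatives $w$ and $w'$, and $\int|x-\gamma|w$ has second derivative $2w$. The product rule completes the proof. ∎

By B3 and compactness, there are $\eta>0$ and a ball $V$ around $\theta_0$ with the following property. If $\|F-Q(\cdot,g_0)\|_{C^2}\le\eta$, then $-\nabla^2F\succeq A/2$ on $V$, and $F$ has a unique maximizer $\theta_F$, interior to $V$. Moreover $F(\theta_F)-F(\theta)\asymp|\theta-\theta_F|^2$ on $\Theta$, and

$$\theta_F-\theta=\bar A^{-1}\nabla F(\theta),\qquad\theta\in V.\tag{7}$$

Here $\bar A$ is the average of $-\nabla^2F$ along the segment from $\theta$ to $\theta_F$. It tends to $A$ when $F\to Q(\cdot,g_0)$ in $C^2$ and $\theta\to\theta_0$.

By Lemma 1 and (5), we can fix $\epsilon<\min g_0$ so that $\|Q(\cdot,g-g_0)\|_{C^2}\le\eta/2$ on $\mathcal G(L,\epsilon)$. This proves (3).

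On each unit interval, a function $v$ feasible in (4) differs from a polynomial of degree $q$ by at most $CL$ in $C^1$ norm. Equivalence of norms on polynomials gives

$$\|v\|_\infty+\|v'\|_\infty\le C(L+\delta).\tag{8}$$

Splitting the Hilbert integral at $|y|=1$ now shows $\Omega<\infty$. It is positive because $T$ is injective and commutes with translations.

### 6.2 Proof of Theorem 1

Let $\delta=z\sqrt{g_0(\gamma_0)}$, and take $M\ge C(L+\delta)+1$ with $C$ as in (8). Choose $v$ feasible in (4) with $\nu Tv(0)>t$. Define

$$v_n(x)=r_nv\Big(\frac{x-\gamma_0}h\Big),\qquad u_n=\Big(v_n-\frac1{|S|}\int_Sv_n\Big)1_S,\qquad g_\pm=g_0\pm u_n .$$

The function $\sqrt n\,v_n=h^{-1/2}v((\cdot-\gamma_0)/h)$ has $L^2$ norm $\|v\|_2$ and concentrates at $\gamma_0$. It therefore tends weakly to zero, so $\int_Sv_n=o(n^{-1/2})$. Hence $g_\pm\in\mathcal G_n$ for large $n$, and

$$n\int u_n^2/g_0\to z_v^2:=\|v\|_2^2/g_0(\gamma_0)\le z^2 .$$

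By the Cauchy-Schwarz inequality, $\int R_{\theta_0}u_n$ and $T(v_n1_{S^c})(\gamma_0)$ are $O(n^{-1/2})=o(r_n)$. The subtracted constant contributes $o(n^{-1/2})$ to $Tu_n(\gamma_0)$. Since $\nabla Q(\theta_0,g_0)=0$, equation (6) gives

$$\nabla Q(\theta_0,g_\pm)=\pm r_nTv(0)e_1+o(r_n).$$

By (5), Lemma 1 and (7),

$$\theta^*(g_\pm)=\theta_0\pm r_nTv(0)A^{-1}e_1+o(r_n).\tag{9}$$

Next, $\log(g_+/g_-)=2u_n/g_0+O(|u_n|^3)$ and $\|u_n\|_\infty\to0$. By the Lindeberg theorem, the sample log-likelihood ratio converges under $g_\pm$ to a Normal law with mean $\pm2z_v^2$ and variance $4z_v^2$. By the Neyman-Pearson lemma, every test between $g_+$ and $g_-$ has

$$\text{sum of error probabilities}\ \ge\ 2\Phi(-z)-o(1).\tag{10}$$

Apply (10) to the test that selects $g_+$ when $\tilde\gamma>\gamma_0$. For large $n$, (9) shows that each error of this test implies a one-sided estimation error larger than $tr_n$. ∎

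### 6.3 Proof of Theorem 2

For $K\in\mathcal K$, put $\psi_K(y)=(TK)(-y)$, so that $\|\psi_K\|_2=\tau\|K\|_2$. Expanding the Hilbert kernel and using the vanishing moments gives $\psi_K(y)+a_0/y=O(|y|^{-N-2})$ at infinity. Thus

$$\Lambda_K(v)=b_0v(0)-\mathrm{p.v.}\!\int\{a_0/y+\psi_K(y)\}v(y)\,dy$$

is defined for every $v\in C^1$ that grows like a power smaller than $N+1$. When also $v\in L^2$,

$$\Lambda_K(v)=Tv(0)-\int\psi_Kv=T(v-K*v)(0).\tag{11}$$

**LEMMA 2:** *$\Lambda_K$ annihilates polynomials of degree at most $N$, and $|\Lambda_K(v)|\le C[v]_\beta$ for each $\beta\in[s,N+1)$.*

*Proof.* Let $P$ be such a polynomial. Put $v_R(y)=P(y)\phi(y/R)$, where $\phi\in C_c^\infty$ equals one near zero. Then $v_R-K*v_R$ is $O(1/R)$ and is supported where $|y|\asymp R$. By (11), $\Lambda_K(v_R)\to0$, and dominated convergence gives $\Lambda_K(P)=0$.

For general $v$, subtract its Taylor polynomial at zero. The remainder is at most $[v]_\beta|y|^\beta$, and $\int|a_0/y+\psi_K(y)|\,|y|^\beta dy<\infty$. ∎

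Define $\Lambda_{K,\theta}$ in the same way from $T_\theta$. It is linear in $(a,b)$, so the bound in Lemma 2 holds uniformly in $\theta$, and

$$|\Lambda_{K,\theta}(v)-\Lambda_K(v)|\le C|\theta-\theta_0|\,[v]_s .$$

Let $B=\{v:\mathbb R\to\mathbb R:\ [v]_s\le L,\ \|v\|_\infty\le M\}$ and $\beta_K=\sup_{v\in B}\Lambda_K(v)$.

**LEMMA 3:** *For every $\delta>0$, $\ \inf_{K\in\mathcal K}\{\beta_K+\delta\tau\|K\|_2\}\le\Omega(L,\delta)$.*

*Proof.* The set $B$ is convex, and it is compact under locally uniform convergence. Its members are uniformly bounded and uniformly Lipschitz. Hence $F(K,v)=\Lambda_K(v)+\delta\|\psi_K\|_2$ is continuous and affine in $v\in B$. It is also convex in $K$. Under these conditions the minimax theorem of Fan (1953) gives $\inf_K\max_vF=\max_v\inf_KF$.

Fix $v\in B$ with $\inf_KF(K,v)>-\infty$. For $\phi\in C_c^\infty$, every multiple of $\phi^{(N+1)}$ can be added to $K$ without leaving $\mathcal K$. Letting the multiple tend to $\pm\infty$ shows that

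$$\Big|\int\psi v\Big|\le\delta\|\psi\|_2\qquad\text{for }\psi(y)=(T\phi^{(N+1)})(-y).\tag{12}$$

The map $\phi\mapsto\psi$ is continuous from the Schwartz space into $L^1\cap L^2$. Indeed, the $L^2$ norms of the Fourier transform $\hat\psi$ and of its derivative are bounded by Schwartz seminorms of $\phi$. So (12) extends to Schwartz $\phi$. In particular, it holds for every real $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$.

The Riesz representation theorem gives $v_1$ with $\|v_1\|_2\le\delta$ and $\int\psi(v-v_1)=0$ for all these $\psi$. The Fourier transform of $v-v_1$ is supported at the origin, so $v-v_1$ is a polynomial. It belongs to $L^\infty+L^2$, so it is constant. Thus $v_1$ is feasible in (4). By Lemma 2 and (11),

$$F(K,v)=Tv_1(0)-\int\psi_Kv_1+\delta\|\psi_K\|_2\le\Omega(L,\delta)+2\delta\tau\|K\|_2 .$$

Replacing $K$ by $R^{-1}K(\cdot/R)$ and letting $R\to\infty$ removes the last term. ∎

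To prove the theorem it suffices to argue along an arbitrary sequence $g=g_n$ in the relevant class. Write $\theta^*=\theta^*(g)$.

*Step 1: linearization.* Put

$$w=\frac1n\sum_i\chi(X_i)K_h(\cdot-X_i)-\chi g .$$

For large $n$ this function is supported in $S$. Near the points of $S$ where $\chi\ne1$, the function $\ell_\theta(x)$ is jointly smooth. Taylor's formula therefore gives, in $C^2(\Theta)$,

$$Q(\theta,\hat f_n)-Q(\theta,g)=Q(\theta,w)+(P_n-P_g)\{(1-\chi)\ell_\theta\}+O(h^{N+1}).$$

The middle term and its derivatives are indexed by bounded classes that are Lipschitz in a finite-dimensional parameter. They are thus $O_p(n^{-1/2})$, so the last two terms are $o_p(r_n)$.

The mean $Ew=K_h*(\chi g)-\chi g$ satisfies $\|Ew\|_\infty=O(r_n)$ and $\|Ew\|_{(s)}=O(1)$. For $j\le2$, the $j$-th derivative of $w-Ew$ is an average of terms of size $O(h^{-1-j})$ and variance $O(h^{-1-2j})$. Bernstein's inequality on a grid of mesh $n^{-3}$ bounds its supremum by $O_p(h^{s-j}\sqrt{\log n})$. By (5), $\|w\|_{(s_-)}=o_p(1)$.

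Lemma 1 and (7) now give, with probability tending to one,

$$\hat\theta^P-\theta^*=\bar A^{-1}\Big\{e_1T_{\theta^*}w(\gamma^*)+\int R_{\theta^*}w+o_p(r_n)\Big\}.\tag{13}$$

Here $\bar A\succeq A/2$, and $\bar A\to^pA$ when $g\in\mathcal G_n$.

*Step 2: the stochastic part.* By Young's inequality, $\int R_{\theta^*}(w-Ew)$ has variance $O(1/n)$. Since $T_\theta$ commutes with translations and dilations,

$$\xi_n:=r_n^{-1}T_{\theta^*}(w-Ew)(\gamma^*)=\frac1{\sqrt{nh}}\sum_i(Y_i-EY_i),\qquad Y_i=\chi(X_i)(T_{\theta^*}K)\Big(\frac{\gamma^*-X_i}h\Big).$$

We have $|T_\theta K(y)|\le C/(1+|y|)$. Hence $\xi_n=O_p(1)$ and $EY_i=O(h\log(1/h))$. If $g\in\mathcal G_n$, then $h^{-1}EY_i^2\to\sigma^2\|K\|_2^2$. By the Lindeberg theorem, $\xi_n$ is then asymptotically centered Normal with that variance.

*Step 3: the bias.* The bound on $\|Ew\|_\infty$ gives $\int R_{\theta^*}Ew=O(r_n)$. By (11),

$$T_{\theta^*}(Ew)(\gamma^*)=-r_n\Lambda_{K,\theta^*}(v),\qquad v(y)=r_n^{-1}(\chi g)(\gamma^*+hy).$$

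Since $[v]_s=[\chi g]_s=O(1)$, Lemma 2 bounds this by $O(r_n)$. With (13) and (3), this proves (i).

For (ii), write $g=g_0+u$ and assume without loss that $s_+<N+1$. The contribution of $\chi g_0$ to both bias terms is $O(h^{s_+})=o(r_n)$. The contribution of $\chi u$ to $\int R_{\theta^*}Ew$ is at most

$$Mr_n\sup_\theta\|K_h(-\,\cdot)*R_\theta-R_\theta\|_1=o(r_n),$$

because $\{R_\theta\}$ is compact in $L^1$.

By (5), the derivatives of $u$ up to order $q$ tend uniformly to zero. Leibniz's rule then gives $[\chi u]_s\le L+o(1)$. The rescaled function $r_n^{-1}(\chi u)(\gamma^*+h\,\cdot)$ therefore belongs to $(1+o(1))B$, and (13) becomes

$$r_n^{-1}(\hat\gamma^P-\gamma^*)=\nu(\xi_n+D_n)+o_p(1),$$

where $D_n$ is nonrandom and $\limsup|D_n|\le\beta_K$. Lemma 3 with $\delta=z\sqrt{g_0(\gamma_0)}$ provides $K$ such that $\nu(\beta_K+z\sigma\|K\|_2)<t$. Each one-sided error probability is then at most $\Phi(-z)+o(1)$. ∎

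### 6.4 Proof of Theorem 3

*Step 1: increments.* Let $\rho(y)=a_0\log|y|+b_01\{y<0\}$. For $y_2<y_1$,

$$\rho(\cdot-y_1)-\rho(\cdot-y_2)=(b_0I-\pi a_0H)1_{[y_2,y_1)} ,$$

whose squared $L^2(\mathbb R)$ norm is $\tau^2(y_1-y_2)$. The same identity for general $(a,b)$ gives

$$\int(\ell_\theta-\ell_{\theta'})^2g_0\le C|\theta-\theta'|.\tag{14}$$

For fixed $t,\bar t\in\mathbb R^k$, the difference $\ell_{\theta_0+\delta t}-\ell_{\theta_0+\delta\bar t}$ equals the corresponding difference of translates of $\rho$, up to $O(\delta)$ in $L^2(S)$. Its mean is $O(\delta)$ by Lemma 1. Substituting $x=\gamma_0+\delta y$ and using dominated convergence, as $\delta\to0$,

$$\delta^{-1}\mathrm{Var}_{g_0}(\ell_{\theta_0+\delta t}-\ell_{\theta_0+\delta\bar t})\to\sigma^2|t_1-\bar t_1|.\tag{15}$$

*Step 2: removing the spikes.* Define $\bar\ell_\theta$ by replacing $\log|x-\gamma|$ in (1) with $\log\max(|x-\gamma|,1/n)$. Since $a\ge0$, the difference $d_\theta=\bar\ell_\theta-\ell_\theta$ is nonnegative. Uniformly in $\theta$, we have $\int(d_\theta+d_\theta^2)g_0\le C/n$, and $\bar\ell_\theta$ has total variation $O(\log n)$ on $S$. The bound (14) also holds for $\bar\ell_\theta$ and $d_\theta$.

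Let $G_n$ and $G_0$ be the empirical and true distribution functions. By Komlós, Major and Tusnády (1975), there are Brownian bridges $B_n$, on a suitable probability space, such that

$$\|\sqrt n(G_n-G_0)-B_n\circ G_0\|_\infty=O_p(n^{-1/2}\log n).$$

(Tucci and Whiting (2014) use a Brownian bridge for a related sum of logarithms, the log-modulus of a polynomial with uniform random roots.)

Write $\mathbb B_nf=\int f\,d(B_n\circ G_0)$, and take versions continuous in $\theta$. Integration by parts gives

$$\sup_\theta|\sqrt n(P_n-P_{g_0})\bar\ell_\theta-\mathbb B_n\bar\ell_\theta|=O_p(n^{-1/2}\log^2n).$$

Dudley's entropy bound gives $\sup_\theta|\mathbb B_nd_\theta|=O_p(\sqrt{\log n/n})$. Therefore $U_n(\theta)=Q(\theta,g_0)+n^{-1/2}\mathbb B_n\ell_\theta$ satisfies

$$\sup_\theta|P_n\bar\ell_\theta-U_n(\theta)|=o_p(n^{-2/3}).$$

For any nonrandom sequence $\theta_n$, Markov's inequality gives $P_nd_{\theta_n}=O_p(1/n)$. Hence

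$$P_n\bar\ell_{\hat\theta^Q}\ge P_n\ell_{\hat\theta^Q}\ge P_n\bar\ell_{\theta_n}-o_p(n^{-2/3}),$$

and so

$$U_n(\hat\theta^Q)\ge U_n(\theta_n)-o_p(n^{-2/3}).\tag{16}$$

*Step 3: the rate.* By (14) and Dudley's bound,

$$E\sup_{|\theta-\theta_0|\le\delta}|\mathbb B_n(\ell_\theta-\ell_{\theta_0})|\le C\sqrt\delta .$$

Consider the shell $2^j\le n^{1/3}|\theta-\theta_0|<2^{j+1}$, with $j$ large. By (3) and Markov's inequality, the probability that $U_n(\theta)\ge U_n(\theta_0)-n^{-2/3}$ somewhere on this shell is at most $C2^{-3j/2}$. Summing over $j$ and using (16) shows that $\hat t_n=n^{1/3}(\hat\theta^Q-\theta_0)$ is $O_p(1)$. The same holds for the rescaled maximizers of $U_n$.

*Step 4: the limit.* Put $Z_n(t)=n^{2/3}\{U_n(\theta_0+n^{-1/3}t)-U_n(\theta_0)\}$. The means of these Gaussian processes converge locally uniformly by Lemma 1, their covariances converge by (15), and they are tight by (14). Thus, locally uniformly,

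$$Z_n(t)\Rightarrow Z(t)=\sigma W(t_1)-\tfrac12t'At .$$

Apply (16) to the points of a fine finite grid in a large ball. Equicontinuity and Step 3 give $Z_n(\hat t_n)\ge\sup Z_n-o_p(1)$. The limit $Z$ has an almost surely unique maximizer, so these tight near-maximizers converge to it in law (van der Vaart and Wellner, 1996, Theorem 3.2.2).

For given $t_1$, the minimum of $t'At$ is $t_1^2/\nu$, attained at $t=t_1A^{-1}e_1/\nu$. By Brownian scaling, the maximizer of $\sigma W(t_1)-t_1^2/(2\nu)$ has the law of $(2\nu\sigma)^{2/3}\mathbb Z$. Finally, $n^{2/3}\mathcal E(\hat\theta^Q,g_0)=\frac12\hat t_n'A\hat t_n+o_p(1)$. ∎

### 6.5 Proof of Proposition 1

Write $y=x-\gamma$. The six functions

$$1,\quad1\{y<0\},\quad|y|,\quad\log|y|,\quad y^{-1},\quad y^{-2}$$

are linearly independent on $\{1<|y|<2\}$. So, for $\theta$ near $\theta_1$, their six integrals against a smooth signed function $u_\theta$ can be prescribed freely. We can take $u_\theta$ continuous in $\theta$, within a fixed six-dimensional space of functions supported in $\{1<|x-\gamma_1|<2\}$.

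Give the first four integrals their values under $f_\theta$. Then $\int u_\theta=1$, and the $(\zeta,\lambda,p)$-gradient of $Q(\cdot,u_\theta)$ vanishes at $\theta$. The corresponding Hessian block is minus the Fisher information for fixed $\gamma$, which is negative definite.

Choose the fifth integral so that

$$\partial_\gamma Q=-(\zeta-1)\int u_\theta/y+\lambda\int u_\theta\,\mathrm{sgn}\,y=0 .$$

The sixth integral enters only the entry $\partial_\gamma^2Q=-(\zeta-1)\int u_\theta/y^2$. Take it to be a constant so large that the full Hessian is negative definite at $\theta_1$. By continuity, there is an arbitrarily small open ball $V_1\subset\Theta$ around $\theta_1$ such that $\nabla^2Q(\theta',u_\theta)\prec0$ for all $\theta,\theta'\in V_1$.

The continuous function $\theta\mapsto\int_{\mathbb R}\ell_\theta f_{\theta_1}$ is uniquely maximized at $\theta_1$. Convolve $f_{\theta_1}$ with a narrow Normal density, restrict the result to a long interval $S$, and renormalize. This gives a smooth positive $g_1$, close to $f_{\theta_1}$ both in $L^2$ and in $L^1((1+|x|)dx)$. The two criteria are then uniformly close, so

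$$\max_{\Theta\setminus V_1}Q(\cdot,g_1)<\max_\Theta Q(\cdot,g_1).$$

Let $\theta_0\in V_1$ maximize $Q(\cdot,g_1)$, and put $g_0=(1-\kappa)g_1+\kappa u_{\theta_0}$. For small $\kappa>0$, this is a positive density and the strict inequality persists. On $V_1$, both summands of $Q(\cdot,g_0)$ are maximized at $\theta_0$. The second is maximized there uniquely, with a negative definite Hessian. Thus B3 holds. ∎

### 6.6 Proof of Theorem 4

Use the pair $g_\pm$ of Section 6.2 with $z=1/2$, and write $\theta_\pm=\theta^*(g_\pm)$. By (9), $\theta_\pm=\theta_0+O(r_n)$ and $\Delta=\gamma_+-\gamma_-\asymp r_n$.

Any density estimator defines a test, by selecting the nearer of the two targets. Since $\Phi(-1/2)>1/4$, (10) and the triangle inequality reduce each lower bound to a bound on the distance between the targets.

Put $\alpha=\zeta_0-1\in(0,1)$ and $C_1=(1-p_0)\lambda_0^{\zeta_0}/\Gamma(\zeta_0)$. Since $\Delta^{\zeta_\pm-\zeta_0}\to1$, uniformly for $y\in[1,2]$,

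$$\Delta^{-\alpha}f_{\theta_-}(\gamma_-+\Delta y)\to C_1y^\alpha,\qquad\Delta^{-\alpha}f_{\theta_+}(\gamma_-+\Delta y)\to C_1(y-1)^\alpha .$$

Integrating over this interval gives $d_H^2(f_{\theta_+},f_{\theta_-})\gtrsim\Delta^{1+\alpha}$. This is the lower bound in (i).

For (ii), the Lipschitz components vary by $O(\Delta)=o(\Delta^\alpha)$ on the same interval. Hence, for some constants $c_n$,

$$\Delta^{-\alpha}(m_{g_+}-m_{g_-})(\gamma_-+\Delta y)=C_1\{w(g_+)(y-1)^\alpha-w(g_-)y^\alpha\}+c_n+o(1).$$

The function $(y-1)^\alpha$ has an unbounded derivative at $y=1$. It therefore lies at positive $L^2[1,2]$ distance from the span of $1$ and $y^\alpha$. Since $w(g_+)\ge w_0$, we obtain $\int_S(m_{g_+}-m_{g_-})^2\gtrsim\Delta^{1+2\alpha}$. The densities are uniformly bounded, so the same bound holds for $d_H^2$. This proves (ii).

For the upper bound in (i), work near $\theta_0$. Changing $(\zeta,\lambda,p)$ by $\delta$ at fixed $\gamma$ costs $O(\delta^2)$ in $d_H^2$. Now shift $\gamma$ by $\delta>0$. The region $|x-\gamma|\le2\delta$ contributes $O(\delta^\zeta)$. Elsewhere on $S$ we have $|(\sqrt{f_\theta})'|^2\le C|x-\gamma|^{\zeta-3}$, which contributes at most

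$$C\delta^2\int_\delta^\infty y^{\zeta-3}dy=O(\delta^\zeta).$$

Theorem 2(i) therefore gives the order $O_p(r_n^{\zeta^*(g)})$. On $\mathcal G_n$, (5), Lemma 1 and (7) show that $\zeta^*(g)-\zeta_0=O(r_n^{1-s_-/s})=o(1/\log n)$. The exponent may thus be replaced by $\zeta_0$. ∎
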